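# A Short Proof that Option Values Are Linear in the State of a Timing Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bacon, Balle and Precup represent the state of a Markov decision process by predictions of how long its options will run. Their main result says that the option values of any stationary policy are linear in this representation. We prove it by replacing the final weight vector of the model with the vector of values. The proof needs no Bellman equation, semi-Markov kernel, induction on the horizon or Hankel matrix. It covers the models for all trajectories and for valid trajectories, in any basis. For models compressed further, as spectral learning may do, the same calculation gives the exact condition under which the result survives. A three-state example shows that this condition can fail.

## 1 INTRODUCTION

An agent acting through options [Sutton *et al.*, 1999] can learn something about its location from a clock alone. Bacon *et al.* [2015] turned this observation into the *option duration model* (ODM), a predictive state representation whose only observation is whether the current option has stopped. They showed that an MDP with $n$ states has an ODM of dimension $n$, and that dimension $(|\Omega|+1)n$ suffices if interrupted or unfinished options must receive weight zero. Their main result, Theorem 3 of their paper, is that expected option values are linear in the ODM state.

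Their paper omits the proof because of its length, and we know of no later published version. They describe it as an adaptation of the argument of James *et al.* [2004], with extra algebra for the discounting and transition kernels of options. That earlier argument builds value vectors from rewards by a recursion over policy trees.

The recursion is unnecessary here. The policy acts on the underlying MDP, so its values already form a fixed vector $\mathbf q$ indexed by states. An ODM computes the probability of a history by summing over the states in which the history may end. Weighting that sum by $\mathbf q$, and normalizing, gives the expected value. We construct both models directly, so no result of Bacon *et al.* is assumed. Our three theorems are numbered to match theirs.

One point about scope needs care. Bacon *et al.* also apply their theorem to learned models, which they treat as the original model written in another basis. We prove the theorem under every change of basis, with no added assumption on the MDP, rewards, options or policy. However, learning can also lower the dimension, and **read as a claim about every such model, the theorem is false**. For these models we prove a necessary and sufficient condition.

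## 2 PRELIMINARIES AND NOTATION

We write $\mathbf 1$ for the all-ones vector, $\mathbb I[\cdot]$ for an indicator, and $\lambda$ for the empty string. A distribution $\alpha$ is identified with the column vector $\boldsymbol\alpha$. For matrices indexed by symbols and a string $x=x_1\cdots x_t$, we put $\mathbf A_x=\mathbf A_{x_1}\cdots\mathbf A_{x_t}$, with $\mathbf A_\lambda=\mathbf I$.

### 2.1 Markov Decision Processes and Options

Let $M=\langle S,A,P,R\rangle$ be an MDP with $n$ states, and let $\Omega$ be a finite nonempty set of options. One step of option $\omega$ from state $s$ draws an action $a\sim\pi_\omega(s,\cdot)$ and a state $s'\sim P(s,a)$. The option then terminates with probability $\beta_\omega(s')$. As in Bacon *et al.* [2015], $\pi_\omega$ and $\beta_\omega$ are defined on all of $S$, and initiation sets do not enter the model.

For a stochastic stationary policy $\pi_\Omega:S\times\Omega\to[0,1]$, let $Q^{\pi_\Omega}(s,\omega)$ be the expected return from running $\omega$ in $s$ and following $\pi_\Omega$ afterwards. We use only that these numbers are finite, which holds for any discount factor below one.

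### 2.2 Timing Histories

Let $\Sigma=\Omega\times\{\sharp,\perp\}$. A step of $\omega$ is recorded as $(\omega,\perp)$ if the option terminates and as $(\omega,\sharp)$ otherwise. A complete execution thus produces a *segment* $(\omega,\sharp)^k(\omega,\perp)$ with $k\ge0$. The set $V$ of *valid* histories consists of all concatenations of segments, including $\lambda$.

Throughout, $L$ denotes either $\Sigma^\star$ or $V$. The segments of a valid history are recovered by cutting after each termination symbol, so in both cases

$$ux\in L\iff x\in L\qquad(u\in V,\ x\in\Sigma^\star).\tag{1}$$

As in the original model, the options in a history are inputs, and only the flags $\sharp,\perp$ are observations.

## 3 OPTION DURATION MODELS

### 3.1 A Model for All Trajectories

Define $n\times n$ matrices by

$$
\begin{aligned}
\mathbf T_{\omega,\perp}(s,s')&=\sum_a\pi_\omega(s,a)\,P(s,a)(s')\,\beta_\omega(s'),\\
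\mathbf T_{\omega,\sharp}(s,s')&=\sum_a\pi_\omega(s,a)\,P(s,a)(s')\,(1-\beta_\omega(s')).
\end{aligned}
$$

Each entry is the probability that one step of $\omega$ from $s$ reaches $s'$ and shows the given flag. Start from $\alpha$ and take one step of each option named in $x$, in order. The Markov property multiplies these probabilities along a path, and the matrix product sums over paths. Therefore

$$(\boldsymbol\alpha^\top\mathbf T_x)(s)=\mathbb P_\alpha[\text{the flags are those of }x\text{ and the last state is }s].\tag{2}$$

This is the usual forward formula for hidden Markov models [Rabiner, 1989]. In particular, $x$ has probability $\boldsymbol\alpha^\top\mathbf T_x\mathbf 1$.

An *ODM over $L$* of dimension $n'$ consists of matrices $\mathbf A_\sigma\in\mathbb R^{n'\times n'}$ for $\sigma\in\Sigma$, final weights $\boldsymbol\alpha_\infty\in\mathbb R^{n'}$, and an initial vector $\boldsymbol\theta_\alpha\in\mathbb R^{n'}$ for each distribution $\alpha$ on $S$, such that

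$$\boldsymbol\theta_\alpha^\top\mathbf A_x\boldsymbol\alpha_\infty=\mathbb I[x\in L]\;\boldsymbol\alpha^\top\mathbf T_x\mathbf 1\qquad\text{for all }\alpha\text{ and }x\in\Sigma^\star.\tag{3}$$

We call a matrix $\mathbf D\in\mathbb R^{n'\times n}$ a *decoder* for the ODM if

$$\boldsymbol\theta_\alpha^\top\mathbf A_u\mathbf D=\boldsymbol\alpha^\top\mathbf T_u\qquad\text{for all }\alpha\text{ and }u\in V.\tag{4}$$

The first model of Bacon *et al.* satisfies both equations by substitution.

**Theorem 1.** *The choices $\mathbf A_\sigma=\mathbf T_\sigma$, $\boldsymbol\alpha_\infty=\mathbf 1$ and $\boldsymbol\theta_\alpha=\boldsymbol\alpha$ give an ODM over $\Sigma^\star$ of dimension $n$, with decoder $\mathbf I$.*

### 3.2 A Model for Valid Trajectories

To reject invalid histories, it is enough to remember which option is running. Bacon *et al.* bound the resulting dimension through the rank of a Hadamard product of two Hankel matrices. We write down the classical product of the two corresponding automata instead.

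**Theorem 2.** *There is an ODM over $V$ of dimension $(|\Omega|+1)n$ that has a decoder.*

*Proof.* Split a row vector into blocks of length $n$: an idle block $\mathbf z_0$, and a block $\mathbf z_\omega$ for each option. Initially the idle block is $\boldsymbol\alpha^\top$ and the others are zero. The final weights sum the idle block. The operators act as follows.

- Symbol $(\omega,\sharp)$ writes $(\mathbf z_0+\mathbf z_\omega)\mathbf T_{\omega,\sharp}$ in block $\omega$ and zero elsewhere.
- Symbol $(\omega,\perp)$ writes $(\mathbf z_0+\mathbf z_\omega)\mathbf T_{\omega,\perp}$ in the idle block and zero elsewhere.

A segment $w$ sends $(\mathbf z_0,\mathbf 0)$ to $(\mathbf z_0\mathbf T_w,\mathbf 0)$. Hence $u\in V$ produces $(\boldsymbol\alpha^\top\mathbf T_u,\mathbf 0)$. This proves (3) on $V$ and shows that extracting the idle block is a decoder.

A string outside $V$ has the form $u(\omega,\sharp)^ky$, where $u\in V$, $k\ge1$, and $y$ is empty or starts with a symbol of another option. After $u(\omega,\sharp)^k$, only block $\omega$ can be nonzero. The final weights ignore this block, and so do the operators of every other option. The output is therefore zero, as (3) requires. $\square$

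*Remark.* The operators and final weights read only the vectors $\mathbf z_0+\mathbf z_\omega$ and the number $\mathbf z_0\mathbf 1$. These quantities therefore evolve linearly by themselves, and storing only them improves the dimension to $|\Omega|n+1$. After a valid history each stored vector equals $\mathbf z_0$, so this smaller model also has a decoder.

### 3.3 Changes of Basis and Learned Models

Conjugation by an invertible matrix $\mathbf C$ replaces $\boldsymbol\theta_\alpha^\top,\mathbf A_\sigma,\boldsymbol\alpha_\infty$ with $\boldsymbol\theta_\alpha^\top\mathbf C,\ \mathbf C^{-1}\mathbf A_\sigma\mathbf C,\ \mathbf C^{-1}\boldsymbol\alpha_\infty$. It preserves (3) and turns a decoder $\mathbf D$ into the decoder $\mathbf C^{-1}\mathbf D$.

Call a model *reduced* if the vectors $\mathbf A_x\boldsymbol\alpha_\infty$, $x\in\Sigma^\star$, span $\mathbb R^{n'}$. Any ODM can be reduced by restricting it to this span, which every $\mathbf A_\sigma$ preserves. In particular, models of minimum dimension are reduced. This includes the output of spectral learning [Boots *et al.*, 2011] when the data are exact, the basis is complete, and the dimension is set to the Hankel rank.

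## 4 PLANNING WITH ODM

Let $u\in V$ have positive probability under $\alpha$, so that conditioning on it is defined. The ODM state after $u$ is

$$\boldsymbol\theta_{\alpha,u}^\top=\frac{\boldsymbol\theta_\alpha^\top\mathbf A_u}{\boldsymbol\theta_\alpha^\top\mathbf A_u\boldsymbol\alpha_\infty}.$$

Write $\mathbb E[\,\cdot\mid\alpha,u]$ for the expectation over the current MDP state $s$, given that the process started from $\alpha$ and produced $u$. We seek a single vector $\boldsymbol\rho_\omega\in\mathbb R^{n'}$ such that

$$\mathbb E[Q^{\pi_\Omega}(s,\omega)\mid\alpha,u]=\boldsymbol\theta_{\alpha,u}^\top\boldsymbol\rho_\omega\qquad\text{for all such }\alpha\text{ and }u.\tag{5}$$

Part (a) below is the result of Bacon *et al.* Part (b) settles the case of reduced models in terms of the span of the timing predictions,

$$W_L=\operatorname{span}\{\mathbf T_x\mathbf 1:x\in L\}\subseteq\mathbb R^S.$$

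**Theorem 3.** *Fix any stochastic stationary policy $\pi_\Omega$ and any option $\omega$, and let $\mathbf q=Q^{\pi_\Omega}(\cdot,\omega)\in\mathbb R^S$.*

*(a) In any ODM with a decoder $\mathbf D$, the vector $\boldsymbol\rho_\omega=\mathbf D\mathbf q$ satisfies (5). In particular, (5) holds for the models of Theorems 1 and 2 and all their conjugates.*

*(b) If $\mathbf q\in W_L$, then (5) has a solution in every ODM over $L$. If $\mathbf q\notin W_L$, then it has a solution in no reduced ODM over $L$.*

*Proof.* (a) Using (2), and then (4) in the numerator and (3) in the denominator,

$$
\mathbb E[Q^{\pi_\Omega}(s,\omega)\mid\alpha,u]
=\frac{\boldsymbol\alpha^\top\mathbf T_u\mathbf q}{\boldsymbol\alpha^\top\mathbf T_u\mathbf 1}
=\frac{\boldsymbol\theta_\alpha^\top\mathbf A_u\boldsymbol\rho_\omega}{\boldsymbol\theta_\alpha^\top\mathbf A_u\boldsymbol\alpha_\infty}
=\boldsymbol\theta_{\alpha,u}^\top\boldsymbol\rho_\omega.\tag{6}
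$$

(b) Suppose $\mathbf q$ is a finite sum $\sum_{x\in L}c_x\mathbf T_x\mathbf 1$, and take $\boldsymbol\rho_\omega=\sum_{x\in L}c_x\mathbf A_x\boldsymbol\alpha_\infty$. By (1) and (3), $\boldsymbol\theta_\alpha^\top\mathbf A_u\boldsymbol\rho_\omega=\boldsymbol\alpha^\top\mathbf T_u\mathbf q$ for every $u\in V$, so (6) holds again.

Conversely, suppose $\boldsymbol\rho_\omega$ solves (5) in a reduced ODM. Write it as a finite sum $\sum_{x\in\Sigma^\star}c_x\mathbf A_x\boldsymbol\alpha_\infty$. Take $u=\lambda$ and let $\alpha$ be the point mass at $s$. Then (5) and (3) give $\mathbf q(s)=\sum_{x\in L}c_x(\mathbf T_x\mathbf 1)(s)$. This holds for every $s$, so $\mathbf q\in W_L$. $\square$

## 5 A COUNTEREXAMPLE FOR REDUCED MODELS

The second case of Theorem 3(b) occurs even in a minimum-time-to-goal problem. Take three states and one action. States 1 and 2 are absorbing goals with reward $0$. State 3 has reward $-1$ and moves to each goal with probability $1/2$. There is one option, with $\beta(1)=\beta(3)=1$ and $\beta(2)=1/2$. Omitting its name from the notation, we have

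$$
\mathbf T_\sharp=\begin{pmatrix}0&0&0\\0&\frac12&0\\0&\frac14&0\end{pmatrix},\qquad
\mathbf T_\perp=\begin{pmatrix}1&0&0\\0&\frac12&0\\\frac12&\frac14&0\end{pmatrix},\qquad
\mathbf q=\begin{pmatrix}0\\0\\-1\end{pmatrix}.
$$

In both matrices, and in $\mathbf 1$, the third row is the average of the first two. The same is then true of every vector in $W_L$, but it is not true of $\mathbf q$. Hence (5) fails in every reduced ODM, for either choice of $L$.

For instance, a reduced ODM over $\Sigma^\star$ is given by

$$
\mathbf A_\sharp=\operatorname{diag}(0,\tfrac12),\quad
\mathbf A_\perp=\operatorname{diag}(1,\tfrac12),\quad
\boldsymbol\alpha_\infty=\mathbf 1,\quad
\boldsymbol\theta_\alpha=\begin{pmatrix}\alpha(1)+\alpha(3)/2\\ \alpha(2)+\alpha(3)/2\end{pmatrix}.
$$

State 3 and the uniform distribution on the goals have the same representation, while their values are $-1$ and $0$. So even a nonlinear function of the ODM state cannot recover the value.

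The option lasts exactly one step with probabilities $1$, $1/2$ and $3/4$ from the three states. Distinct states thus have distinct duration distributions, which is the property Bacon *et al.* call *richness*. Assuming richness therefore does not remove the need for the condition in Theorem 3(b).

## 6 DISCUSSION

Once the models are written down, the proof of the main theorem is equation (6). Rewards, discounting and the policy enter only through $\mathbf q$, which never has to be computed. This is why the semi-Markov algebra disappears, and why the argument applies unchanged to optimal values and to finite undiscounted values.

The ingredients are classical. Linearity of policy values in the belief state goes back at least to Smallwood and Sondik [1973]. The vectors $\mathbf T_x\mathbf 1$ are the outcome vectors of Littman *et al.* [2002], and the product in Theorem 2 is standard for weighted automata [Droste *et al.*, 2009]. Poupart and Boutilier [2002] studied which linear compressions of beliefs preserve values.

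The closest earlier result to Theorem 3(b) is due to Baisero and Amato [2021, Theorem 1]. They proved that the rewards of a partially observable MDP are linear in its predictive state exactly when they lie in the span of the outcome vectors, and they gave examples where this fails. Part (b) is their criterion carried over to option values and timing observations. Their work, like that of James *et al.* [2004], passes from rewards to values by value iteration over policies that depend on observations. Working with $\mathbf q$ directly removes that step, and it also covers the policies of Theorem 3, which may depend on the underlying state.

## References

P.-L. Bacon, B. Balle, and D. Precup. Learning and planning with timing information in Markov decision processes. *Uncertainty in Artificial Intelligence (UAI)*, 2015.

A. Baisero and C. Amato. Reconciling rewards with predictive state representations. *International Joint Conference on Artificial Intelligence (IJCAI)*, pages 2170–2176, 2021. arXiv:2106.03926.

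B. Boots, S. Siddiqi, and G. Gordon. Closing the learning-planning loop with predictive state representations. *International Journal of Robotics Research*, 2011.

M. Droste, W. Kuich, and H. Vogler, editors. *Handbook of Weighted Automata*. Springer, 2009.

M. R. James, S. Singh, and M. L. Littman. Planning with predictive state representations. *International Conference on Machine Learning and Applications (ICMLA)*, pages 304–311, 2004.

M. L. Littman, R. S. Sutton, and S. Singh. Predictive representations of state. *Advances in Neural Information Processing Systems 14*, 2002.

P. Poupart and C. Boutilier. Value-directed compression of POMDPs. *Advances in Neural Information Processing Systems 15*, 2002.

L. R. Rabiner. A tutorial on hidden Markov models and selected applications in speech recognition. *Proceedings of the IEEE*, 1989.

R. D. Smallwood and E. J. Sondik. The optimal control of partially observable Markov processes over a finite horizon. *Operations Research*, 1973.

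R. S. Sutton, D. Precup, and S. Singh. Between MDPs and semi-MDPs: A framework for temporal abstraction in reinforcement learning. *Artificial Intelligence*, 1999.
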